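# A Linear Time Algorithm for Controlled Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact solution of birth-death Markov Decision Processes (MDPs), in which $n$ states lie on a line and each of $k$ actions moves the state by at most one. Discrete time controlled $M/M/1$ queues and controlled random walks belong to this class. Zadorojniy, Even and Shwartz solved these two models in $O(n^4k^2)$ arithmetic operations, and Even and Zadorojniy lowered the bound for controlled random walks to $O(n^3k^2)$. We prove that, in the expected average cost model, a Las Vegas algorithm solves every irreducible birth-death MDP in $O(nk)$ expected operations. This is linear in the size of the input and is optimal. We also give a deterministic $O(nk\log(nk))$ algorithm for every birth-death MDP in the discounted cost model, whatever the discount factor. For rational data, the linear bound extends to communicating MDPs, and the deterministic bound extends to the average cost of all birth-death MDPs. Both algorithms are strongly polynomial. They need no uniqueness or coupling property, and an action may affect both arrivals and service.

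**Keywords:** Markov Decision Process (MDP), Controlled Queues, Birth-Death Process, Strongly Polynomial Algorithm, Linear Time, Random Sampling.

## 1 Introduction

How many arithmetic operations are needed to find an optimal policy for a controlled queue? With $n$ states and $k$ actions, the queue is described by $O(nk)$ numbers. We seek a bound that depends on $n$ and $k$ only, and not on the lengths of these numbers or on the discount factor $\beta$.

Zadorojniy, Even and Shwartz [21] proved such a bound. Their algorithm follows a path of optimal policies of constrained MDPs. It takes $O(n^4k^2)$ operations on irreducible MDPs with two properties, called uniqueness and coupling. They verified coupling, in the expected average cost model, for controlled random walks and for $M/M/1$ queues in which either the service rate or the arrival rate is controlled. When uniqueness fails they perturb the costs, and the output is only approximately optimal. Even and Zadorojniy [9] later showed that the shadow-vertex simplex method solves controlled random walks in $O(n^3k^2)$ operations. We know of no better published bound.

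Other methods apply more widely. Forward recursion [19] and the algorithm of Collins [6] exploit skip-free transitions to obtain cheap iterations. Special methods exist for tridiagonal linear complementarity problems, which include optimal stopping of an uncontrolled birth-death chain (see [11] and its references). Ye [20] proved that policy iteration is strongly polynomial when $\beta$ is fixed. A recent preprint [17] gives a strongly polynomial algorithm for all linear programs, and hence for MDPs. Its improved version [14] takes $O(NM^2+M^{50})$ operations for $N$ variables and $M$ constraints, so it does not lower the bound for queues.

**Contribution.** We determine the complexity of the average cost problem up to a constant factor. Theorem 16 gives a randomized algorithm that always returns an optimal policy and takes $O(nk)$ expected operations. Proposition 18 gives the matching lower bound. We also give a deterministic algorithm that loses a logarithmic factor and handles discounting.

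| Cost model | Birth-death MDPs covered | Operations | Statement |
|---|---|---|---|
| average | irreducible | $O(nk)$ expected | Theorem 16 |
| average | communicating, rational data | $O(nk)$ expected | Corollary 17 |
| discounted | all | $O(nk\log(nk))$ | Theorem 6 |
| average | irreducible, or any with rational data | $O(nk\log(nk))$ | Theorem 6, Corollary 7 |

The linear time algorithm finds the zero of a composition of convex piecewise linear maps that share a parameter. It uses several known ideas:

- the forward recursion of [19];
- parametric search [15] and randomized selection [12];
- elimination of constraints by comparing them in pairs [7, 16];
- random sampling [5], and Chan's idea of recursing on only a few random subproblems [4].

Related speedups for other search problems on paths appear in [10, 13]. The difficulty here is that finding where a single comparison changes its outcome is itself an instance of the whole problem. Our main step is to decide almost all comparisons using instances whose expected total size is at most half the original size.

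The deterministic algorithm adapts the affine composition tree of Agarwal, Phillips and Sadri [1], together with their forward pass and backward undoing pass.

**Organization.** Sec. 2 defines the model and rewrites the optimality equations as recursions. Sec. 3 introduces cascades and their events. Sec. 4 presents the deterministic algorithm, and Sec. 5 the linear time algorithm. Sec. 6 gives the lower bound and states what remains open. Appendix A treats MDPs that are not irreducible.

## 2 Background

This section fixes notation and derives the two recursions that the algorithms solve. Standard facts about MDPs are taken from [18].

### 2.1 Definition of Birth-Death MDPs

The states are $X=\{0,\dots,n-1\}$ with $n\ge2$, and $U$ is a set of $k$ actions. Taking action $u$ in state $i$ costs $c(i,u)\in\mathbb R$.

**Definition 1** *In a* birth-death MDP, *action $u$ moves state $i$ to $i-1$ with probability $p(i,u)$, moves it to $i+1$ with probability $q(i,u)$, and otherwise leaves it unchanged. Here $p(0,u)=q(n-1,u)=0$.*

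**Definition 2** *A birth-death MDP is* irreducible *if $p(i,u)>0$ for all $i>0$ and all $u$, and $q(i,u)>0$ for all $i<n-1$ and all $u$. It is* communicating *if each $i>0$ has an action with $p(i,u)>0$, and each $i<n-1$ has an action with $q(i,u)>0$.*

**Cost models.** Let $i_t,u_t$ be the state and the action at time $t$ under a stationary policy. The discounted cost and the expected average cost are, respectively,

$$(1-\beta)\sum_{t\ge0}\beta^tE[c(i_t,u_t)]\qquad\text{and}\qquad\lim_{T\to\infty}\frac1T\sum_{t<T}E[c(i_t,u_t)],$$

where $0<\beta<1$. A policy is *optimal* if it minimizes the cost from every initial state. In each model some deterministic policy $\pi:X\to U$ is optimal [18, Chapters 6 and 9]. We write $c_-=\min c-1$, $c_+=\max c+1$, and $J=[c_-,c_+]$.

**Relation to the coupling property.** Both examples in [21] are irreducible birth-death MDPs. However, such an MDP need not have the coupling property. That property requires an order on the actions of each state $i$ such that moving up the order never lowers the stationary probability of a state below $i$.

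For a counterexample, take $n=3$ and $q(0,\cdot)=1/2$. Give state 1 the actions $(p,q)=(1/4,1/8)$ and $(1/2,1/2)$. Let $p_2\in\{1,1/8\}$ be the downward probability chosen in state 2. The stationary probability of state 0 is $1/(1+y/2)$, where $y=4+1/(2p_2)$ for the first action and $y=2+1/p_2$ for the second. The two choices of $p_2$ rank these actions in opposite orders.

**Model of computation.** As in [21, 9], an arithmetic operation or a comparison takes unit time. So does drawing a uniform integer from a range of size $O(nk)$. Rational data are given as pairs of integers. To establish strong polynomiality we also check that, on rational data, all computed numbers have length polynomial in the length of the input.

### 2.2 The Optimality Equations as Recursions

**Expected average cost model.** Suppose that the MDP is irreducible. Let $\bar p,\bar q$ agree with $p,q$, except that $\bar p(0,u)=\bar q(n-1,u)=1$. For a real parameter $g$, define

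$$x_0(g)=0,\qquad x_{i+1}(g)=\max_{u\in U}\frac{\bar p(i,u)\,x_i(g)+g-c(i,u)}{\bar q(i,u)}\quad(0\le i<n).\tag{1}$$

This is the forward recursion for skip-free processes [19, 6]. We include the short proof of its validity.

**Proposition 1** *The function $x_n$ is continuous and strictly increasing, and it has a zero $g^*\in(c_-,c_+)$. A deterministic policy that attains every maximum in Eq. 1 at $g^*$ is optimal.*

**Proof:** By induction, each $x_i$ with $i\ge1$ is continuous, strictly increasing, negative at $c_-$, and positive at $c_+$. Evaluate all the $x_i$ at $g^*$, and put $h(i)=\sum_{l\le i}x_l$. Since $x_0=x_n=0$,

$$E[h(i_{t+1})-h(i_t)\mid i_t=i,u_t=u]=\bar q(i,u)x_{i+1}-\bar p(i,u)x_i\ge g^*-c(i,u),$$

with equality if $u$ attains the maximum. Sum over $t<T$, divide by $T$, and let $T\to\infty$. Every policy costs at least $g^*$, and a maximizing policy costs exactly $g^*$. ■

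**Discounted cost model.** No irreducibility is assumed here. Put

$$\kappa=1-\beta(1-p-q),\qquad \alpha=\beta p/\kappa,\qquad \gamma=\beta q/\kappa,$$

all of which depend on $(i,u)$. Then $1-\alpha-\gamma=(1-\beta)/\kappa>0$. Define

$$G_{i,u}(v,v')=v-(1-\alpha-\gamma)\,c(i,u)-\alpha v'.$$

In Bellman's equation, collect the terms in $V(i)$ and divide the expression of each action by its $\kappa$. This shows that the optimal cost vector $V$ is the unique solution of

$$\max_u\{G_{i,u}(V(i),V(i-1))-\gamma(i,u)V(i+1)\}=0\qquad(i\in X),\tag{2}$$

and that maximizing actions form an optimal policy. The terms $V(-1)$ and $V(n)$ have coefficient zero.

Let $L_{-1}\equiv c_-$ on $J$. For $y\in J$, let $L_i(y)$ be the solution $v\in J$ of

$$\max_u\{G_{i,u}(v,L_{i-1}(v))-\gamma(i,u)y\}=0.\tag{3}$$

Let $M_i(v)$ be the maximum of $G_{i,u}(v,L_{i-1}(v))/\gamma(i,u)$ over the actions with $\gamma(i,u)>0$. Let $\bar v_i$ be the least zero of $G_{i,u}(v,L_{i-1}(v))$ over the actions with $\gamma(i,u)=0$.

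**Proposition 2** *Each $L_i:J\to J$ is well defined, concave and piecewise linear, with slopes in $[0,1]$. Moreover,*

$$L_i(y)=\min\{M_i^{-1}(y),\bar v_i\},\tag{4}$$

*where a term is omitted if its set of actions is empty. Finally, $V(n-1)=L_{n-1}(c_-)$, and $V(i)=L_i(V(i+1))$ for $i<n-1$.*

**Proof:** Assume the first assertion for $i-1$. Then $v\mapsto G_{i,u}(v,L_{i-1}(v))$ is convex and piecewise linear, with slopes at least $1-\alpha>\gamma$. Its value at $c_-$ is at most $\gamma c_-+(1-\alpha-\gamma)(c_--c(i,u))<\gamma c_-$. Similarly, its value at $c_+$ exceeds $\gamma c_+$.

If $\gamma=0$, this function therefore has a unique zero in $J$. It also follows that $M_i$ is convex, has slopes greater than 1, and satisfies $M_i(J)\supseteq J$. The left side of Eq. 3 is continuous and strictly increasing in $v$. It is nonpositive exactly when $v\le M_i^{-1}(y)$ and $v\le\bar v_i$. This gives Eq. 4, and hence the first assertion for $i$.

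By Eq. 3, the vector defined by the formulas in the last assertion satisfies Eq. 2. It therefore equals $V$. ■

## 3 Cascades and Events

The linear time algorithm calls itself on pieces of Eq. 1, read forwards or backwards. We need a class of recursions that is closed under these operations.

**Definition 3 (cascade)** *A* link *is a function $\lambda(x,g)=ax+\ell(g)$ with $a>0$ and $\ell$ affine. A* stage *$S$ is a nonempty list of links, and $S(x,g)$ denotes their maximum. A* cascade *is a sequence of stages $\mathcal C=(S_0,\dots,S_{N-1})$. Its* trajectory *is given by $x_0(g)=0$ and $x_{i+1}(g)=S_i(x_i(g),g)$. Its* value *is the function $x_N$.*

The *size* $|\mathcal C|$ is the number of links, and the *excess* is $e(\mathcal C)=|\mathcal C|-N$. We write $[\ell]$ for the stage whose only link is $x+\ell(g)$. The *reversal* $S^-$ of a stage $S$ replaces each link $ax+\ell(g)$ by $(x+\ell(g))/a$. To *compress* a cascade is to replace each maximal run of one-link stages by their composition, which is again a link.

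**Lemma 3** *(i) Every $x_i$ is convex and piecewise linear. (ii) For fixed $g$, a stage is a strictly increasing bijection of $\mathbb R$, and $y=S(x,g)$ if and only if $-x=S^-(-y,g)$. (iii) Compression takes linear time, preserves the value, and leaves at most $3e(\mathcal C)+1$ links.*

**Proof:** Part (i) follows by induction, since $a>0$. For (ii), $y=\max(ax+\ell(g))$ holds exactly when $x=\min\,(y-\ell(g))/a$. For (iii), at most $e(\mathcal C)$ stages have two or more links, and together they have at most $2e(\mathcal C)$ links. They separate at most $e(\mathcal C)+1$ runs. ■

**Definition 4 (phase)** *Let $f$ be convex and piecewise linear. Its* phase *$\mathrm{ph}_f(g)$ records the behavior of $f$ on a sufficiently short interval $(g,g+\delta)$:*

| Phase | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Slope | $<0$ | $<0$ | $\ge0$ | $0$ | $\ge0$ |
| Sign of $f$ | $+$ | $-$ | $-$ | $0$ | $+$ |

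We write $\mathrm{ph}_f(g-)$ for the left limit of the phase at $g$. Throughout, a *sign* is one of $-,0,+$.

**Definition 5 (event)** *An* event *is a pair $(f,j)$ with $j\in\{2,3,4,5\}$. It* lies in *the open interval $I=(lo,hi)$ if $\mathrm{ph}_f(lo)<j\le\mathrm{ph}_f(hi-)$. Its* location *is then the least $g\in I$ with $\mathrm{ph}_f(g)\ge j$.*

Which events lie in $I$, and where, depends only on the restriction of $f$ to $I$.

**Lemma 4** *(i) The phase is nondecreasing and right-continuous. Hence locations exist, and an event in $I$ lies in an open subinterval exactly when its location does. (ii) If no event of $f$ lies in $I$, then $f$ has constant sign on $I$. (iii) The values and one-sided slopes of the whole trajectory of $\mathcal C$ at a given point can be computed in time $O(|\mathcal C|)$. Hence, so can the events of its value that lie in $I$.*

**Proof:** By convexity, negative slopes precede nonnegative ones. While the slope is negative the sign can only decrease, and afterwards it can only increase. Right-continuity follows from the definition. This proves (i).

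In (ii), the phase is constant on $[lo,hi)$. Thus $f$ is monotone on $I$ and has the same sign just to the right of every point of $[lo,hi)$. Each point of $I$ lies between two points with this sign, so it has this sign too.

For (iii), process the stages in order. Among the links that attain the maximum, the largest right slope and the smallest left slope along the trajectory are the slopes of the output. The value and the right slope at $lo$ determine $\mathrm{ph}_f(lo)$. The value and the left slope at $hi$ determine $\mathrm{ph}_f(hi-)$. ■

## 4 A General Algorithm

This section gives the deterministic algorithm. We describe it for the discounted cost model and then adapt it to the average cost.

### 4.1 Geometric Interpretation

By Eq. 4, the graph of $L_i$ arises from the graph of $L_{i-1}$ by a piecewise affine map of the plane, followed by a truncation. The pieces of this map are bounded by $O(k)$ lines. A line crosses a concave graph at most twice. So the graph breaks into $O(k)$ arcs, each moved by a single affine map, and a search tree can move a whole arc at once.

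### 4.2 Representation of a Graph

Following [1], we store the segments of a graph from left to right in a balanced binary search tree. Each node also holds a pending affine map of the plane, which applies to its entire subtree. Before a node is inspected or rotated, its pending map is applied to its own segment, composed into the maps of its children, and cleared. No map is inverted, so singular maps are allowed.

With $N$ segments, the usual split and join procedures perform each of the following in time $O(\log(N+1))$: a root-to-leaf search, splitting or appending a segment, deleting a prefix or suffix, and applying an affine map to a run of consecutive segments.

We use one fact from computational geometry [8]. Any $k$ affine functions on the plane subdivide it into convex cells, on each of which one function is maximal. The subdivision has $O(k)$ edges. In time $O(k\log(k+1))$ it can be built and prepared for point location queries of cost $O(\log(k+1))$.

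**Lemma 5** *Suppose that the tree holds the graph of a convex or concave function with $N$ segments. Given $k$ affine functions $A_u$ on the plane, one can cut the graph into $O(k)$ arcs, and name for each arc an $A_u$ that is maximal on all of it, in time $O(k\log(N+k))$.*

**Proof:** For each edge of the subdivision, take a nonzero affine function that vanishes on its line. Along the graph, this function or its negative is a convex function of the abscissa. Each of its at most four events is found by a root-to-leaf search, because the phase is monotone and the phases along a segment can be read from that segment. Cut the graph at all these locations.

By Lemma 4(ii), all interior points of an arc have the same position relative to each line. Each closed cell is an intersection of half-planes bounded by these lines. Therefore a closed cell that contains one interior point of an arc contains the whole arc. One point location query per arc finds such a cell. ■

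### 4.3 Algorithm Description

Algorithm 1 builds $L_0,\dots,L_{n-1}$ in a single tree and logs every write to memory. It then undoes the writes to recover these functions in reverse order.

**Algorithm 1** An optimal policy of a birth-death MDP in the discounted cost model.

1. Store the graph of $L_{-1}$ over $J$.
2. For $i=0,\dots,n-1$:
   - (a) For each $u$ with $\gamma(i,u)=0$, search for the zero of $G_{i,u}(v,L_{i-1}(v))$. This gives $\bar v_i$.
   - (b) If every action has $\gamma(i,u)=0$, store the constant $\bar v_i$ over $J$ and go to the next $i$.
   - (c) Apply Lemma 5 to the functions $A_u=G_{i,u}/\gamma(i,u)$ with $\gamma(i,u)>0$. Move each arc by $(v,v')\mapsto(A_u(v,v'),v)$, where $A_u$ is maximal on that arc.
   - (d) Restrict the graph to abscissas in $J$. If $\bar v_i$ is defined, replace the part above height $\bar v_i$ by a horizontal segment at that height.
3. For $i=n-1,\dots,0$, compute $V(i)$ by Proposition 2 and undo iteration $i$.
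4. Return a policy that attains the maxima in Eq. 2.

For the average cost of an irreducible MDP, start from the graph of $x_0$ over $J$. In iteration $i$, apply Lemma 5 to the fractions $A_u(g,x)$ in Eq. 1, and move each arc by $(g,x)\mapsto(g,A_u(g,x))$. Finally, search for the zero of $x_n$ and evaluate Eq. 1 there.

### 4.4 Correctness and Running Time

**Theorem 6** *An optimal policy can be computed by a deterministic strongly polynomial algorithm in $O(nk\log(nk))$ operations for (i) every birth-death MDP in the discounted cost model, and (ii) every irreducible birth-death MDP in the expected average cost model.*

**Proof:** Step 2(c) sends $(v,L_{i-1}(v))$ to $(M_i(v),v)$. Since $M_i$ is strictly increasing, the result is the graph of $M_i^{-1}$, with its segments in the same order. By Eq. 4, iteration $i$ ends with the graph of $L_i$. Proposition 2 now gives (i). In the average cost variant, iteration $i$ ends with the graph of the convex function $x_{i+1}$, and Proposition 1 gives (ii).

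Each iteration adds $O(k)$ segments, so the tree never holds more than $O(nk)$. An iteration, and its undoing, thus cost $O(k\log(nk))$.

It remains to bound the lengths of the numbers. Every segment lies on a line obtained by fixing one action in each processed state and solving the resulting linear equations. Such a line has coefficients of polynomial length, and so has $\bar v_i$. A vertex is created by intersecting such a line with a line of the subdivision, a vertical line at an end of $J$, or a horizontal line at height $\bar v_i$. Afterwards it is moved by at most one map per state. Each pending map is also a composition of at most one map per state. Hence all numbers have polynomial length. ■

A policy is *Blackwell optimal* if it is optimal for all discount factors sufficiently close to 1. The next corollary is proved in Appendix A.

**Corollary 7** *For every birth-death MDP with rational data, a deterministic strongly polynomial algorithm computes a Blackwell optimal policy in $O(nk\log(nk))$ operations. This policy is also optimal in the expected average cost model.*

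## 5 A Linear Time Algorithm

We present a procedure SEARCH$(\mathcal C,j,I)$. Its input is a cascade with value $f$, and an event $(f,j)$ that lies in the bounded open interval $I$. Its output is the location $g^*$ of this event. Solving Eq. 1 is a special case.

### 5.1 Geometric Interpretation

Two links of a stage generally tie along a line in the $(g,x)$-plane. If the trajectory stays on one side of this line throughout $I$, then one of the two links can be deleted. To find the side, we start auxiliary trajectories on a few random tie lines. Stages are increasing, so for fixed $g$ trajectories keep their order from stage to stage. An auxiliary trajectory that lies between the true trajectory and a tie line therefore separates the two.

Comparing two such curves over an interval requires a recursive call, and we must keep these calls small. We divide the cascade into $K$ blocks. All blocks share the parameter $g$. For this reason, a number of calls logarithmic in $K$, each on a single block, shrinks $I$ enough to settle almost all comparisons with auxiliary trajectories in all blocks. We then compare the true trajectory with the auxiliary ones, block by block. These later calls involve only stages from which most of the excess has already been deleted.

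### 5.2 Notation

The algorithm uses the constants

$$K=2^{16},\qquad r=K^2,\qquad s=K^5,\qquad R=2^9.$$

Since $(3/4)^3<1/2$, they satisfy

$$(3/4)^R\le\frac1{4K^9}.\tag{5}$$

Fix one call, with $\mathcal C=(S_0,\dots,S_{N-1})$, trajectory $(x_i)$, and size $m$. The call has its own copy of $I=(lo,hi)$, which shrinks as it runs. To *cut* at $g\in I$ is to set $hi\leftarrow g$ if $\mathrm{ph}_f(g)\ge j$, and $lo\leftarrow g$ otherwise. A cut takes time $O(m)$ and preserves $lo<g^*\le hi$.

**Blocks.** Scan the stages in order, and close a block as soon as it holds at least $m/K$ links. Any remaining stages form a last block. There are at most $K$ blocks. In each block, the stages other than the last hold fewer than $m/K$ links.

**Duels.** A link $\lambda'$ *beats* a link $\lambda$ of the same stage at $(x,g)$ if $\lambda'(x,g)>\lambda(x,g)$, or if the two are equal there and $\lambda'$ is listed earlier. The unique unbeaten link is the *winner* at $(x,g)$.

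Each link $\lambda$ owns $r$ *duels*, so there are $rm$ duels. For each duel $w$ of $\lambda$, a *rival* $\lambda'$ is drawn independently and uniformly from the stage of $\lambda$. The index of that stage is denoted by $i(w)$. The owner *loses* $w$ at $(x,g)$ if the rival beats it there. There are two kinds of duels.

- The duel is *flat* if $\lambda$ and $\lambda'$ have the same coefficient of $x$. Then $\lambda'-\lambda$ is an affine function $D_w(g)$, whose sign determines the outcome.
- Otherwise the duel is *sloped*. Then $\lambda'-\lambda$ is a nonzero constant times $x-\theta_w(g)$, for an affine function $\theta_w$. The sign of $x-\theta_w(g)$ determines the outcome.

**Pivots.** Draw $s$ of the $rm$ duels uniformly, with replacement, and independently of the rivals. The sloped ones among them are the *pivots*. A pivot $\sigma$ has a trajectory $z^\sigma_i(g)$, indexed by the stages of its block. It is defined by

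$$z^\sigma_{i(\sigma)}=\theta_\sigma,\qquad z^\sigma_{i+1}(g)=S_i(z^\sigma_i(g),g).$$

By Lemma 3(ii), this determines $z^\sigma$ on both sides of stage $i(\sigma)$.

**The family $\mathcal F_0$.** Let $\sigma$ be a pivot and let $w$ be a sloped duel in the same block. If $i(w)\ge i(\sigma)$, put $F_{\sigma,w}=z^\sigma_{i(w)}-\theta_w$. This is the value of the cascade

$$([\theta_\sigma],S_{i(\sigma)},\dots,S_{i(w)-1},[-\theta_w]).\tag{6}$$

If $i(w)<i(\sigma)$, put $F_{\sigma,w}=\theta_w-z^\sigma_{i(w)}$. This is the value of

$$([-\theta_\sigma],S^-_{i(\sigma)-1},\dots,S^-_{i(w)},[\theta_w]).\tag{7}$$

Neither cascade uses the last stage of the block, so each has size at most $m/K+2$.

The indexed family $\mathcal F_0$ consists of all the functions $F_{\sigma,w}$, together with $D_w$ (the value of $[D_w]$) for each flat duel $w$. We say that $F_{\sigma,w}$ and $D_w$ *belong to* $w$. The family has at most $srm$ members. The cascade of a member is written out only if a recursive call needs it.

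### 5.3 Algorithm Description

The subroutine THIN$(\mathcal F)$ receives an indexed family of values of cascades. It repeats the following round $R$ times.

> List the events of members of $\mathcal F$ that lie in $I$. If there are any, choose one uniformly, find its location by a recursive call to SEARCH, and cut $I$ there.

The cut is always made with respect to the event $(f,j)$ of the current call. In Algorithm 2, $\hat g$ denotes the midpoint of the current interval $I$.

**Algorithm 2** SEARCH$(\mathcal C,j,I)$.

1. If $m<K^9$, compute all the pieces of $f$ and return $g^*$.
2. Form the blocks, and draw the rivals and the pivots.
3. Run THIN$(\mathcal F_0)$. Call a duel *stable* if no function belonging to it now has an event in $I$.
4. For each pivot $\sigma$, let $\mathcal D_\sigma$ be a copy of the stages of its block that precede stage $i(\sigma)$. Delete from $\mathcal D_\sigma$ every link that loses a stable duel $w$ at $(z^\sigma_{i(w)}(\hat g),\hat g)$.
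5. Let $\mathcal P$ be the empty cascade. For each block $B$, from left to right:
   - (a) For each pivot $\sigma$ in $B$, compress $(\mathcal P,\mathcal D_\sigma,[-\theta_\sigma])$ and denote its value by $f_\sigma$. Let $\mathcal F_B$ be the family of these functions.
   - (b) Run THIN$(\mathcal F_B)$. The block *succeeds* if no member of $\mathcal F_B$ now has an event in $I$.
   - (c) If $B$ succeeds, call a stable duel $w$ of $B$ *decided* if it is flat, or if some pivot $\sigma$ of $B$ has $z^\sigma_{i(w)}(\hat g)$ weakly between $x_{i(w)}(\hat g)$ and $\theta_w(\hat g)$. If $B$ does not succeed, none of its duels is decided.
   - (d) Append the stages of $B$ to $\mathcal P$, omitting every link that loses a decided duel $w$ at $(x_{i(w)}(\hat g),\hat g)$.
6. If $(f,j)$ no longer lies in $I$, return $hi$. Otherwise compress $\mathcal P$ and return SEARCH$(\mathcal P,j,I)$.

### 5.4 Correctness

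Until Proposition 15 we study a single call with $m\ge K^9$, and we assume that its recursive calls return correct answers. A correct answer is a number determined by the input. Thus the random choices inside the recursive calls do not affect the call under study.

Both lemmas below rest on the following observation. Suppose that a link loses a duel at $(y(g),g)$ for every $g\in I$. Then it is never the winner at these points. Deleting any set of such links leaves the stage nonempty and preserves $S(y(g),g)$ on $I$.

**Lemma 8** *Let $\sigma$ be a pivot whose block begins with stage $b$. After Step 4:*

*(i) The outcome at $(z^\sigma_{i(w)}(g),g)$ of a stable duel $w$ of this block is the same for all $g\in I$.*

*(ii) For every $g\in I$, the stages of $\mathcal D_\sigma$ map $z^\sigma_b(g)$ to $\theta_\sigma(g)$.*

**Proof:** The outcome is determined by the sign of $D_w$ or of $F_{\sigma,w}$. By Lemma 4(ii), this sign is constant on $I$. Part (ii) holds before the deletions by the definition of $z^\sigma$. By (i) and the observation, the deletions preserve it. ■

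**Lemma 9** *Let $B$ be a block that begins with stage $b$.*

*(i) When Step 5 reaches $B$, the value of $\mathcal P$ equals $x_b$ on $I$. After the last block, it equals $f$ on $I$.*

*(ii) If $B$ succeeds, then the set of its decided duels and the set of its omitted links do not change when $\hat g$ is replaced by any other point of $I$.*

**Proof:** We use induction on the blocks. Part (i) is trivial for the first block, and it passes to the next block whenever nothing is omitted. So assume that (i) holds for $B$ and that $B$ succeeds.

Let $\sigma$ be a pivot of $B$ and let $g\in I$. By Lemma 8(ii), $f_\sigma(g)$ is the difference between the images of $x_b(g)$ and $z^\sigma_b(g)$ under $\mathcal D_\sigma$. All stages are strictly increasing. Hence $f_\sigma(g)$ has the sign of $x_b(g)-z^\sigma_b(g)$, which is also the sign of $x_i(g)-z^\sigma_i(g)$ for every stage $i$ of $B$. By Lemma 4(ii), this sign is constant on $I$.

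Now let $w$ be a stable sloped duel in stage $i$ of $B$, and write

$$x_i-\theta_w=(x_i-z^\sigma_i)+(z^\sigma_i-\theta_w).$$

Each term on the right has constant sign on $I$. The betweenness condition in Step 5(c) says that the product of the two terms is nonnegative, so it does not depend on the point of $I$. When it holds, $x_i-\theta_w$ has constant sign on $I$. For a stable flat duel, $D_w$ has constant sign on $I$.

Thus every decided duel has the same outcome along the trajectory throughout $I$. This proves (ii), and the observation gives (i) for the next block. ■

**Corollary 10** *If its recursive calls return correct answers, then SEARCH returns $g^*$.*

**Proof:** We always have $lo<g^*\le hi$. If the event no longer lies in $I$, then $g^*=hi$ by Lemma 4(i). Otherwise, the value of $\mathcal P$ agrees with $f$ on $I$ by Lemma 9(i). It therefore has the same event at the same location. ■

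### 5.5 Running Time

The random choices of the call have finitely many outcomes, so there are finitely many possible cut points. Fix a point $g^\circ<g^*$ that exceeds the initial $lo$ and every possible cut point below $g^*$. This point does not depend on the random choices, and it belongs to $I$ at all times. By Lemmas 8(i) and 9(ii), we may analyze the deletions as though $\hat g=g^\circ$.

We shall twice use the inequality

$$\sum_{l=1}^{h}(1-l/h)^d\le h\int_0^1(1-y)^d\,dy<h/d\qquad(h,d\ge1).\tag{8}$$

**Lemma 11** *Suppose that $\mathcal F$ has $h$ members. Conditioned on all earlier choices, the expected number of their events that lie in $I$ after THIN$(\mathcal F)$ is at most $h/K^9$. In particular, the expected number of unstable duels is at most $m/K^2$, and each block fails to succeed with probability at most $1/K^4$.*

**Proof:** Suppose that a round starts with $a$ events located below $g^*$ and $b$ events located at or above it, where $a+b>0$. Choosing the $l$-th lowest event of the first kind removes at least $l$ events. So does choosing the $l$-th highest event of the second kind. The expected number removed is therefore at least

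$$\frac{a^2+b^2}{2(a+b)}\ge\frac{a+b}4.$$

There are at most $4h$ events at the start, and Eq. 5 gives the first claim. The other two follow by taking $h\le srm=K^7m$ and $h\le s=K^5$. ■

Suppose that an input $y_i$ is specified for each stage $i$ in some set of stages. Call a link of such a stage *lucky* if it is not the winner at $(y_i,g^\circ)$, and yet loses none of its duels there.

**Lemma 12** *Suppose that the set of stages and the inputs are fixed independently of the rivals in those stages. Then the number $\Lambda$ of lucky links satisfies $E[\Lambda]\le m/r$ and $\Pr[\Lambda\ge2m/r]\le r/m$.*

**Proof:** In a stage with $h$ links, for each $l=1,\dots,h-1$, exactly one link is beaten by exactly $l$ others. That link is lucky with probability $(1-l/h)^r$. By Eq. 8, $E[\Lambda]\le m/r$.

Different links have independent rivals, so $\Lambda$ is a sum of independent indicators. Its variance is thus at most $m/r$, and Chebyshev's inequality gives the second claim. ■

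**Lemma 13** *$E[\max_\sigma e(\mathcal D_\sigma)]\le4m/K^2$, where the maximum is zero if there are no pivots.*

**Proof:** Let $\Lambda_\sigma$ count the lucky links in the stages copied to $\mathcal D_\sigma$, with inputs $z^\sigma_i(g^\circ)$. Apart from one winner per stage, each link that remains in $\mathcal D_\sigma$ is lucky or owns an unstable duel.

Consider one of the $s$ draws. Condition on the duel $\sigma$ that is drawn and on its rival, and suppose that $\sigma$ is sloped. This fixes $z^\sigma$. The rivals in the stages before $i(\sigma)$ are still independent and uniform, so Lemma 12 applies. A union bound over the $s$ draws gives

$$E[\max_\sigma\Lambda_\sigma]\le\frac{2m}r+m\cdot\frac{sr}m=\frac{2m}{K^2}+K^7\le\frac{3m}{K^2},$$

where the last step uses $m\ge K^9$. By Lemma 11, the unstable duels add at most $m/K^2$ in expectation. ■

**Lemma 14** *At the end of Step 5, $E[e(\mathcal P)]\le5m/K^2$.*

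**Proof:** Call a sloped duel $w$ *exposed* if no pivot $\sigma$ of its block has $z^\sigma_{i(w)}(g^\circ)$ weakly between $x_{i(w)}(g^\circ)$ and $\theta_w(g^\circ)$.

Take $x_i(g^\circ)$ as the input of stage $i$. A link of $\mathcal P$ that is not a winner is lucky, or owns an unstable duel, or lies in a block that did not succeed, or owns an exposed duel. By Lemmas 11 and 12, each of the first three kinds contributes at most $m/K^2$ links in expectation.

To count the exposed duels, condition on all the rivals and fix a block with first stage $b$. Define the *height* of a sloped duel $w$ of this block as the input of stage $b$ that $S_b,\dots,S_{i(w)-1}$ map to $\theta_w(g^\circ)$ when $g=g^\circ$. The height of a pivot $\sigma$ is $z^\sigma_b(g^\circ)$. Since stages are increasing bijections, $w$ is exposed exactly when no pivot of the block has height weakly between $x_b(g^\circ)$ and the height of $w$.

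Sort the sloped duels of height at least $x_b(g^\circ)$ by increasing height. The $l$-th of them is exposed only if none of the first $l$ is drawn as a pivot. This has probability $(1-l/(rm))^s$. By Eq. 8, at most $rm/s$ of these duels are exposed in expectation. The same holds for the duels of height below $x_b(g^\circ)$, sorted by decreasing height.

Summing over the blocks gives at most $2Krm/s=2m/K^2$ exposed duels in expectation. ■

**Proposition 15** *On a cascade of size $m$, SEARCH halts with probability 1, returns the location of the event, and takes $O(m)$ expected operations.*

**Proof:** We first bound the work outside the recursive calls. Step 1 takes constant time. To list the events of $\mathcal F_0$, compute the values and one-sided slopes of the at most $s$ pivot trajectories at both ends of $I$. This uses Lemma 4(iii) on forward and reversed stages. Each of the at most $srm$ members then takes constant time. Each $\mathcal F_B$ consists of at most $s$ cascades of size $O(m)$. Since $K,r,s,R$ are constants, the work outside the recursive calls is $O(m)$.

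Next we bound the sizes of the recursive calls. Step 3 makes at most $R$ calls, each of size at most $m/K+2\le2m/K$. Steps 5 and 6 make at most $KR+1$ calls. The excess of $\mathcal P$ only grows during Step 5. By Lemma 3(iii), each of these calls therefore has size at most

$$3\big(e(\mathcal P)+\max_\sigma e(\mathcal D_\sigma)\big)+1,$$

where $\mathcal P$ is the final cascade. By Lemmas 13 and 14, this has expectation at most $27m/K^2+1\le28m/K^2$. The expected total size of the calls is at most

$$\frac{2Rm}K+\frac{28(KR+1)m}{K^2}\le\frac{31R}K\,m<\frac m2.\tag{9}$$

Consider the recursion tree obtained by giving every call the correct answers to its own recursive calls. By Eq. 9 and induction, the expected total size at depth $d$ is at most $m/2^d$. The expected total size of the tree is thus at most $2m$, and the tree is finite with probability 1. When it is finite, Corollary 10 and induction from the leaves show that it is the tree of the actual execution, and that every answer is correct. ■

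**Theorem 16** *In the expected average cost model, a strongly polynomial Las Vegas algorithm computes an optimal policy of every irreducible birth-death MDP in $O(nk)$ expected operations.*

**Proof:** Eq. 1 is a cascade $\mathcal C_0$ of size $nk$. By Proposition 1, its value has phase 3 below its zero and phase 5 from its zero on. Hence SEARCH$(\mathcal C_0,5,(c_-,c_+))$ returns this zero, and one evaluation of Eq. 1 yields an optimal policy. Proposition 15 bounds the number of operations.

It remains to bound the lengths of the numbers. We claim that every cascade in the recursion is, up to deleting links and composing one-link stages, of the form

$$([\ell],\ \mathcal S,\ [\ell']).$$

Here $\mathcal S$ is a possibly empty run of consecutive stages of $\mathcal C_0$, or the reversals of such a run in the opposite order. Each end stage is either absent or given by a function $\pm\theta_w$ or $D_w$, computed from two links of one stage of $\mathcal C_0$ or of its reversal.

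The claim follows by induction on the depth. A sloped duel needs a stage with at least two links, and such a stage is never composed with another. (In a one-link stage, $D_w=0$ has no events.) The cascades in Eqs. 6 and 7 therefore drop both old end stages and add two new ones. Reversal is an involution, and it reverses the order of a composition. The cascades in Step 5(a) drop the old final end stage and add a new one. Step 6 adds none.

By the claim, every link and every affine piece of a trajectory is a composition of at most $n+2$ links, each computed from a bounded number of input values. Their coefficients have polynomial length. A location is a zero of such a piece or a crossing of two pieces, so it has polynomial length as well. The algorithm evaluates trajectories only at locations, at $c_\pm$, and at midpoints of two such numbers. ■

Actions that reject all arrivals, or that switch the server off, violate irreducibility. They are allowed in the next corollary, which is proved in Appendix A.

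**Corollary 17** *The conclusion of Theorem 16 holds for every communicating birth-death MDP with rational data.*

## 6 Discussion

The bound in Theorem 16 cannot be improved by more than a constant factor.

**Proposition 18** *For $k\ge2$, an algorithm that always returns an optimal policy needs $\Omega(nk)$ operations on some irreducible birth-death MDP, in either cost model.*

**Proof:** Take an irreducible MDP in which the transitions do not depend on the action and all costs are zero. Suppose that a run returns $\pi$ without reading $c(i,u)$ for some $u\ne\pi(i)$. If this cost is changed to $-1$, the same run returns a policy that is not optimal. Hence every run reads at least $n(k-1)$ costs. ■

The constants in Algorithm 2 were chosen to shorten the proof and are far too large for practical use. Algorithm 1 has no such constants. Interleaving the two gives $O(nk)$ expected operations and $O(nk\log(nk))$ operations in the worst case.

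Our algorithms cover the queues and random walks of [21]. They do not cover an MDP that has the coupling property but is not a birth-death MDP. We also do not know whether linear time is possible without randomization, or in the discounted cost model. In the latter model there is no analogue of the shared parameter $g$, on which Step 3 of Algorithm 2 relies.

## A MDPs That Are Not Irreducible

Let $Q$ be the product of the denominators of all the numbers $p(i,u)$, $q(i,u)$ and $c(i,u)$, and let $W=1+\max|c|$. Both are computed in $O(nk)$ operations and have polynomial length. Each proof below uses them to choose a very small parameter. This does not increase the number of operations, because the bounds in Theorems 6 and 16 do not depend on the data.

**Proof of Corollary 7.** The argument is the standard reduction to a discount factor close to 1 [3, 2]. Put $\varepsilon=1-\beta$. Let $P_\pi$ and $c_\pi$ be the transition matrix and the cost vector of a deterministic policy $\pi$. By Cramer's rule, the discounted cost of $\pi$ from state $i$ is $\varepsilon N_{\pi,i}(\varepsilon)/\Delta_\pi(\varepsilon)$. Here

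$$\Delta_\pi=\det\big(Q(\mathrm{Id}-P_\pi)+\varepsilon QP_\pi\big),$$

and $N_{\pi,i}$ is the same determinant with column $i$ replaced by $Qc_\pi$. Both are integer polynomials in $\varepsilon$. By strict diagonal dominance, $\Delta_\pi$ does not vanish on $(0,1]$. It is positive there because $\Delta_\pi(1)=Q^n$.

Define the norm of a polynomial as the sum of the absolute values of its coefficients. In both matrices, the norms of the entries of a row add up to at most $(3+W)Q$. Hence both determinants have norm at most $H=((3+W)Q)^n$.

The difference between the costs of two deterministic policies from a given state therefore has the sign of an integer polynomial of norm at most $2H^2$. Put $\varepsilon_0=1/(3H^2)$. On $(0,\varepsilon_0]$, such a polynomial is either identically zero or has the sign of its nonzero coefficient of lowest degree.

Run Algorithm 1 with $\beta=1-\varepsilon_0$. By the previous paragraph, its output is optimal for all larger discount factors. As $\beta\to1$, the discounted cost of each deterministic policy tends to its average cost [18, Sec. 8.2]. So the output is also optimal for the average cost. ■

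**Proof of Corollary 17.** Let $g_{\min}$ be the least average cost of a recurrent class of a deterministic policy. Every stationary distribution of such a policy is a mixture of those of its recurrent classes. Hence its cost is at least $g_{\min}$, and so is the optimal cost from every state.

A recurrent class $Z$ of a policy $\pi$ is an interval of states. To *steer* $\pi$ towards $Z$, keep $\pi$ on $Z$, choose actions with $q>0$ below $Z$, and choose actions with $p>0$ above $Z$. This is possible because the MDP is communicating, and it makes $Z$ the only recurrent class. It therefore suffices to find a recurrent class of cost $g_{\min}$.

Put $\varepsilon=1/(5W(nQ)^3)$. Replace by $\varepsilon$ every zero $p(i,u)$ with $i>0$ and every zero $q(i,u)$ with $i<n-1$. Denote the results by $p',q'$. The probabilities $p'/2,q'/2$ define an irreducible birth-death MDP. By detailed balance, the stationary distribution of a deterministic policy $\pi$ in this MDP is proportional to

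$$\prod_{l<i}q'(l,\pi(l))\prod_{l>i}p'(l,\pi(l))=a_i\varepsilon^{d_i}.$$

Here $d_i$ counts the replaced factors, and $a_i$ is the product of the others. Thus $1/Q\le a_i\le1$, and both $Qa_i$ and $Qa_ic(i,\pi(i))$ are integers.

Let $Y_\pi$ be the set of states that minimize $d_i$. Let $\rho_\pi$ be the distribution on $Y_\pi$ proportional to $a_i$. It is the limit of the perturbed distribution as $\varepsilon\to0$, so it is stationary for $\pi$ in the original MDP. Denote its cost by $C_0(\pi)$. Then $\min_\pi C_0(\pi)=g_{\min}$, and a steered policy attains this minimum.

Each $C_0(\pi)$ is a fraction with denominator at most $nQ$. Distinct values of $C_0$ therefore differ by at least $(nQ)^{-2}$. The perturbed distribution has mass at most $nQ\varepsilon$ outside $Y_\pi$, and it equals $\rho_\pi$ when conditioned on $Y_\pi$. So the perturbed cost of $\pi$ differs from $C_0(\pi)$ by at most

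$$2WnQ\varepsilon<\tfrac12(nQ)^{-2}.$$

It follows that the optimal policy $\pi$ of the perturbed MDP, computed by Theorem 16, satisfies $C_0(\pi)=g_{\min}$. Every recurrent class to which $\rho_\pi$ gives positive mass then has cost $g_{\min}$. Prefix and suffix counts yield all the $d_i$, and hence a state of $Y_\pi$, in $O(n)$ operations. The recurrent class of that state is the set of states reachable from it under $\pi$ in the original MDP. Steering towards this class takes $O(nk)$ operations and gives an optimal policy. ■
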